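\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\always}{\square}
\newcommand{\ev}{\lozenge}
\newcommand{\src}{\mathsf{src}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\prio}{\mathbb{P}}
\newcommand{\PTIME}{\mathrm{PTIME}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\req}{\mathrm{req}}
\newcommand{\cont}{\psi_{\mathrm{cont}}}
\newcommand{\pers}{\psi_{\mathrm{pers}}}

\begin{document}
\title{Solving Games under Progress Assumptions by Reduction to Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Progress Assumptions by Reduction to Parity Games}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the classification, due to Schmuck,
Thejaswini, Sa\u{g}lam and Nayak, of two-player games on finite graphs under
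progress assumptions. Their main result is that live edges, co-live edges,
singleton-source live groups and persistent live groups each leave
reachability games solvable in polynomial time and parity games solvable in
quasi-polynomial time, whereas general live groups make both NP-complete.

Their longest proof, for persistent live groups, adapts a quasi-polynomial
recursive algorithm and verifies it again. We observe that a persistent live
group is a B\"uchi condition on edges. A known small automaton then turns the
game into an ordinary parity game. Co-live edges need only a change of
priorities, and live edges and singleton-source groups are removed by one
lemma on strongly connected graphs.

The result is a polynomial-time reduction to parity games that also covers
every conjunction of the four tractable classes. For general live groups we
include a trimmed version of the original hardness argument.

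\keywords{Synthesis \and Parity Games \and Augmented Games \and Progress
Assumptions.}
\end{abstract}

\section{Introduction}

A controller for a cyber-physical system is often synthesized from a finite
game in which an adversary resolves everything the model leaves open. Such an
adversary can be stronger than the physical system. Consider a robot whose
low-level controller is known to bring it to a charging station. In a coarse
model, ``on the way'' is a single state, and the adversary may keep the robot
there forever. A \emph{progress assumption} rules this out: if the controller
stays switched on, the robot eventually arrives.

A game $(G,\Phi)$ together with such an assumption $\psi$ is called an
\emph{augmented game}, and its objective is $\psi\Rightarrow\Phi$. Schmuck,
Thejaswini, Sa\u{g}lam and Nayak~\cite{STSN} asked which assumptions preserve
the polynomial ($\PTIME$) bound for reachability games and the
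quasi-polynomial ($\QP$) bound for parity games. Their answer is the first five
rows of Table~\ref{tab}.

The four positive rows are proved there by different means. Live edges, and
through them singleton-source groups, rest on the fixpoint characterization of
Banerjee et al.~\cite{BMMSS} and on quasi-polynomial algorithms for nested
fixpoints. Co-live edges have a recursive algorithm of their own. Persistent
live groups take the most work. That proof uses a special attractor
procedure~\cite{NERSJ}, a way of restricting groups to subgames, two lemmas on
dominions, and a repetition of the correctness and running-time analysis of
Parys's algorithm~\cite{Parys}.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
\textbf{Assumption} & \textbf{Reachability} & \textbf{Parity} & \textbf{Proof}\\
\hline\hline
co-live edges & $\PTIME$ & $\QP$ & Sec.~\ref{sec:colive}\\ \hline
persistent live groups & $\PTIME$ & $\QP$ & Sec.~\ref{sec:pers}\\ \hline
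live edges & $\PTIME$ & $\QP$ & Sec.~\ref{sec:single}\\ \hline
singleton-source live groups & $\PTIME$ & $\QP$ & Sec.~\ref{sec:single}\\ \hline
general live groups & $\NP$-complete & $\NP$-complete & Sec.~\ref{sec:hard}\\ \hline\hline
conjunctions of the first four & $\PTIME$ & $\QP$ & Sec.~\ref{sec:main}\\ \hline
\end{tabular}
\medskip
\caption{The classification of~\cite{STSN} and, in the last row, its extension
to mixed assumptions. All rows are assembled in Sec.~\ref{sec:main}.}
\label{tab}
\end{table}

We replace these arguments by reductions to ordinary parity games. The main
observation is that a persistent live group only says that a certain set of
edges is used infinitely often. We can therefore cut a play into blocks, each
of which meets all these sets, and report the largest priority of each block.
This is the whole proof for persistent live groups, and it uses no attractors,
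subgames or dominions. For live edges and singleton-source groups we let
Player~0 request a live edge and reward her when the request is refused.

The proofs use only the two standard facts on non-augmented games stated in
Sec.~\ref{sec:prelim}, on which~\cite{STSN} also relies. One of them is the
quasi-polynomial bound for parity games, which is the special case
$\psi=\mathsf{true}$ of the theorem. App.~\ref{app} shows how to do without it.
Since the reduction is polynomial, it also inherits any better bound. In
particular, polynomial-time algorithms for parity games have been announced in
recent preprints (see Comin~\cite{Comin} and the work cited there), and any
such algorithm turns each $\QP$ in Table~\ref{tab} into $\PTIME$. Our proofs do
not use these announcements.

The devices we use have clear precedents. Waiting for several B\"uchi sets in
turn is the classical counter construction~\cite{Choueka}. Storing the dominant
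priority between B\"uchi visits is proved correct by Chatterjee and
Piterman~\cite[Lem.~3.6]{CP}, who regard it as probably folklore, and the same
idea appears in~\cite{AFGLO}. Requests are a variant of the gadget of
Chatterjee, Jurdzi\'nski and Henzinger for stochastic games~\cite{CJH} (see
also~\cite{CdAH}). Hausmann, Piterman, Sa\u{g}lam and Schmuck~\cite{HPSS} have
already adapted that gadget to reduce games with live edges to parity games.
Our contribution is to recognize that persistent live groups fall under the
first two constructions, and to give a short argument for requests that stays
valid in their presence. For the $\NP$-completeness row we claim no new idea.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Game Graphs.}
We write $[a;b]$ for the set of integers from $a$ to $b$. A \emph{game graph}
$G=(V=V_0\uplus V_1,E)$ is a finite directed graph in which every vertex has a
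successor. Player~$i$ chooses the next edge at the vertices of $V_i$, and $E_i$
is the set of edges leaving $V_i$. For $D\subseteq E$, the set of sources of
its edges is $\src(D)$.

\smallskip\noindent\textbf{Plays and Loops.}
A \emph{play} $\rho$ is an infinite path, and $\Inf(\rho)$ is the set of
\emph{edges} it uses infinitely often. A \emph{loop} is a non-empty set of edges
that forms a strongly connected graph. Thus the loops are exactly the sets
$\Inf(\rho)$. We use the LTL operators $\always$ (always), $\ev$ (eventually)
and $\bigcirc$ (next). A set of vertices holds at a position of a play if it
contains the current vertex, and a set of edges holds if it contains the edge
taken next.

\smallskip\noindent\textbf{Strategies and Winning.}
A \emph{strategy} selects an outgoing edge for every finite path ending in a
vertex of its player. It is \emph{positional} if the choice depends on that
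vertex only. Player~0 \emph{wins from} $v$ if she has a strategy all of whose
plays from $v$ satisfy her objective. These vertices form her \emph{winning
region}.

\smallskip\noindent\textbf{Objectives.}
A \emph{reachability} objective is $\ev R$ with $R\subseteq V$. A \emph{parity}
objective is given by priorities $\prio\colon V\to[0;d]$ and asks that the
largest priority seen infinitely often be even. We take $d\ge2$ even and, after
the usual renumbering, $d=O(|V|)$. A \emph{Rabin} objective is a disjunction of
conditions $\always\ev X\wedge\neg\always\ev Y$. Priorities and Rabin pairs may
equally be placed on edges, as one sees by subdividing every edge and giving
the old vertices priority~$0$.

\begin{lemma}[\cite{Calude,Zielonka}]\label{lem:parity}
Parity games can be solved in $\QP$, and in $\PTIME$ if $d$ is fixed.
\end{lemma}

\begin{lemma}[\cite{EJ,Klarlund,Zielonka}]\label{lem:rabin}
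In a Rabin game, Player~0 has one positional strategy that wins from her whole
winning region. Deciding whether she wins from a given vertex is in $\NP$.
\end{lemma}

\section{Problem Statement}\label{sec:problem}

\begin{definition}
The \emph{augmented game} $(G,\Phi,\psi)$ is the game on $G$ in which Player~0
has the objective $\psi\Rightarrow\Phi$.
\end{definition}

The assumption classes are those of~\cite{STSN}, and each is defined at the
start of its section. We prove the following.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a reachability or parity objective.
\begin{enumerate}
\item[(i)] Let $\psi$ be any conjunction of live edge, co-live edge,
singleton-source live group and persistent live group assumptions. Then
$(G,\Phi,\psi)$ reduces in polynomial time to a parity game. Player~0's winning
region and a positional winning strategy can be computed in $\PTIME$ for
reachability and in $\QP$ for parity.
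\item[(ii)] For general live groups, deciding whether Player~0 wins from a given
vertex is $\NP$-complete, both for reachability and for parity.
\end{enumerate}
\end{theorem}

It is convenient to bring all these games into one form.

\begin{definition}
A \emph{loop game} $\Gamma=(G,p,\B,\HH)$ has edge priorities $p\colon E\to[0;d]$
and two families $\B,\HH$ of edge sets. A loop $L$ is \emph{bad} if
\begin{enumerate}
\item[(a)] $\max p(L)$ is odd,
\item[(b)] $L$ meets every $B\in\B$, and
\item[(c)] $L$ meets every $H\in\HH$ with $\src(H)\cap\src(L)\neq\emptyset$.
\end{enumerate}
Player~0 wins a play $\rho$ if and only if $\Inf(\rho)$ is not bad.
\end{definition}

The failure of each of (a), (b) and (c) is a Rabin condition, so
Lem.~\ref{lem:rabin} applies to loop games. If $\B=\HH=\emptyset$, a loop game
is a parity game. We will put co-live edges into~$p$, persistent live groups
into~$\B$, and live edges and live groups into~$\HH$.

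\section{Strong Transition Co-Fairness Assumptions}\label{sec:colive}

\begin{definition}
A set $E^c\subseteq E_1$ of \emph{co-live edges} stands for the assumption
$\neg\always\ev E^c$.
\end{definition}

Given vertex priorities $\prio\colon V\to[0;d]$, put $p(u,w)=d$ if
$(u,w)\in E^c$, and $p(u,w)=\prio(u)$ otherwise.

\begin{lemma}\label{lem:colive}
A play $\rho$ satisfies $\neg\always\ev E^c$ and violates the parity objective
if and only if $\max p(\Inf(\rho))$ is odd.
\end{lemma}
\begin{proof}
If $\Inf(\rho)$ meets $E^c$, the maximum is $d$, which is even. Otherwise it is
the largest vertex priority seen infinitely often. \qed
\end{proof}

\section{Persistent Live Group Assumptions}\label{sec:pers}

A persistent live group says that if Player~0 keeps choosing prescribed edges
and the play remains in a given region, then a target is reached.

\begin{definition}
A \emph{persistent live group} is a triple $(S,C,T)$ with
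$T\subseteq S\subseteq V$ and $C\subseteq E_0$. It stands for the assumption
\[
\pers=\always\bigl(\always(S\wedge\cont)\Rightarrow\ev T\bigr),
\qquad\text{where }\ \cont=\textstyle\bigwedge_{(u,v)\in C}(u\Rightarrow\bigcirc v).
\]
\end{definition}

\begin{lemma}\label{lem:buchi}
The assumption $\pers$ is equivalent to $\always\ev B$, where\footnote{If
$\cont$ is instead meant to allow any edge of $C$ at a vertex that has several,
replace the last clause by ``$u\in\src(C)$ and $(u,w)\notin C$''. Nothing else
changes.}
\[
B=\{(u,w)\in E\mid u\notin S,\ \text{or } u\in T,\ \text{or } (u,v)\in C
\text{ for some } v\neq w\}.
\]
\end{lemma}
\begin{proof}
Writing the implication as a disjunction gives
\[
\pers\;\equiv\;\always\bigl(\ev(\neg S\vee\neg\cont)\vee\ev T\bigr)
\;\equiv\;\always\ev(\neg S\vee T\vee\neg\cont).
\]
The last bracket holds exactly when the edge taken next lies in $B$. \qed
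\end{proof}

A family of persistent live groups is therefore condition~(b), with one set $B$
for each group. The next lemma removes this condition. Its construction
combines those of~\cite{Choueka} and~\cite{CP}.

\begin{lemma}\label{lem:blocks}
A loop game $(G,p,\{B_1,\dots,B_k\},\emptyset)$ with $k\ge1$ reduces in
polynomial time to a parity game with $k(d+1)|V|$ vertices and edge priorities
in $[0;d]$.
\end{lemma}
\begin{proof}
Cut a play into \emph{blocks}. A block waits for an edge of $B_1$, then for an
edge of $B_2$, and so on, and it ends with the awaited edge of $B_k$.

The new game has vertices $(v,j,c)\in V\times[1;k]\times[0;d]$, owned by the
owner of~$v$. Here $B_j$ is the awaited set and $c$ is the largest priority so
far in the current block. For every $e=(v,w)\in E$, put $c'=\max(c,p(e))$ and
add one edge from $(v,j,c)$, leading to
\[
\begin{array}{l@{\quad}l@{\quad}l}
(w,j,c')   & \text{with priority } 0  & \text{if } e\notin B_j,\\
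(w,j+1,c') & \text{with priority } 0  & \text{if } e\in B_j \text{ and } j<k,\\
(w,1,0)    & \text{with priority } c' & \text{if } e\in B_j \text{ and } j=k.
\end{array}
\]
The extra components are updated deterministically. Hence plays and strategies
from $v$ correspond one-to-one to those from $(v,1,0)$, and it suffices to show
that corresponding plays have the same winner.

If a play $\rho$ meets some $B_j$ only finitely often, then only finitely many
blocks end. The new priorities are eventually $0$, and Player~0 wins in both
games. Otherwise $\rho$ is partitioned into finite blocks, and each block
reports its largest priority. All late blocks lie in $\Inf(\rho)$, and every
edge of $\Inf(\rho)$ lies in infinitely many blocks. So the largest priority
reported infinitely often is $\max p(\Inf(\rho))$, and its parity decides both
games. \qed
\end{proof}

The case $\B=\emptyset$ is covered by taking $B_1=E$. Applying
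Lem.~\ref{lem:parity} to the resulting game proves the bound for persistent
live groups.

\begin{corollary}
Parity games augmented with any family of persistent live groups can be solved
in $\QP$.
\end{corollary}

\section{Strong and Group Transition Fairness Assumptions}\label{sec:live}

\begin{definition}
A \emph{live group} is a set $H\subseteq E$. It stands for the assumption
$\always\ev\,\src(H)\Rightarrow\always\ev H$. It is \emph{singleton-source} if
$|\src(H)|=1$. A \emph{live edge} $e\in E_1$ stands for the live group $\{e\}$.
\end{definition}

A play $\rho$ satisfies a family $\HH$ of live groups exactly when $\Inf(\rho)$
satisfies~(c).

\subsection{Live Edges and Singleton-Source Live Groups}\label{sec:single}

Let $\Gamma=(G,p,\B,\HH)$ have only singleton-source groups. A \emph{request} at
$v$ is a pair $(H,r)$, where $H\in\HH$ has source $v$ and the \emph{level}
$r\in[1;d-1]$ is odd. An edge leaving $v$ \emph{grants} the request if it lies
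in $H$, and \emph{refuses} it otherwise.

We define a loop game $\Gamma^\req$ without live groups. At each vertex $v$,
Player~0 first makes one request or none. Then the owner of $v$ chooses an
edge~$e$.
\begin{itemize}
\item If there was no request, the move has priority $p(e)$ and belongs to those
sets of $\B$ that contain $e$.
\item After the request $(H,r)$, the move belongs to every set of $\B$. Its
priority is $\max(p(e),r)$ if $e$ grants the request, and $\max(p(e),r+1)$ if
$e$ refuses it.
\end{itemize}
Formally, $v$ becomes a Player~0 vertex with an edge to a new vertex $(v,a)$ for
each of her options $a$. These edges have priority $0$ and lie in no set of
$\B$. The vertex $(v,a)$ has the original owner and successors of $v$. The game
$\Gamma^\req$ has $2|V|+d|\HH|/2$ vertices and priorities in $[0;d]$.

A \emph{plan} $\alpha$ fixes one option at every vertex. The rules above then
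give priorities $p_\alpha\ge p$ on $E$ and a set $B_\alpha\supseteq B$ for each
$B\in\B$. Call a loop $L$ of $G$ \emph{$\alpha$-bad} if $\max p_\alpha(L)$ is
odd and $L$ meets every $B_\alpha$.

\begin{lemma}\label{lem:plan}
A set $D\subseteq E$ contains no bad loop if and only if, for some plan
$\alpha$, it contains no $\alpha$-bad loop.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ Let $L\subseteq D$ be a bad loop, let $q=\max p(L)$, and let
$\alpha$ be any plan. We find an $\alpha$-bad loop inside $L$. Call a vertex of
$L$ \emph{urgent} if it carries a request of level at least $q$. As $q$ and all
levels are odd, the edges of $L$ that leave other vertices have
$p_\alpha\le q$. So if no vertex is urgent, $L$ itself is $\alpha$-bad.

Otherwise start at an urgent vertex. Take an edge of $L$ that grants its
request, which exists by~(c), and then a shortest path in $L$ to an urgent
vertex. Repeat until some urgent vertex recurs. On the closed walk obtained,
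every edge leaving an urgent vertex grants the request, so it has an odd
priority at least $q$ and lies in every $B_\alpha$. All other edges have
priority at most $q$. The edges of this walk form an $\alpha$-bad loop.

$(\Rightarrow)$ By induction on $|D|$, we find a suitable plan whose levels are
all at most $q=\max p(D)$. For $D=\emptyset$ we make no requests. If $D$ is not
a loop, its maximal loops are smaller and vertex-disjoint, and we use the plan
of each on its own vertices. If $D$ is a loop, it is not bad, so one of three
cases occurs.
\begin{itemize}
\item \emph{$D$ misses some $B\in\B$.} Make no requests. Then every loop in $D$
misses $B_\alpha=B$.
\item \emph{$q$ is even.} Remove the edges of priority $q$ and take a plan for
the rest. Its levels are below $q$. Hence $p_\alpha\le q$ on $D$, with equality
on the removed edges.
\item \emph{$q$ is odd, and $D$ misses some $H\in\HH$ with source
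$v\in\src(D)$.} Remove the edges leaving $v$, take a plan for the rest, and set
the option at $v$ to $(H,q)$. This does not affect the remaining edges, and all
removed edges refuse the request. Hence $p_\alpha\le q+1$ on $D$, with equality
on the removed edges.
\end{itemize}
In the last two cases, a loop in $D$ through a removed edge has an even maximum.
Any other loop in $D$ is not $\alpha$-bad by induction. \qed
\end{proof}

\begin{corollary}\label{cor:req}
Player~0 wins $\Gamma$ from $v\in V$ if and only if she wins $\Gamma^\req$
from~$v$.
\end{corollary}
\begin{proof}
By Lem.~\ref{lem:rabin}, positional strategies suffice in both games. Up to
choices that are never used, a positional strategy in $\Gamma^\req$ is a pair
$(\alpha,\sigma)$ of a plan and a positional strategy in $G$. Let $D$ be the set
of edges on $\sigma$-plays from $v$. The sets $\Inf(\rho)$ of these plays are
exactly the loops in $D$. So $\sigma$ wins $\Gamma$ from $v$ if and only if $D$
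contains no bad loop, and $(\alpha,\sigma)$ wins $\Gamma^\req$ from $v$ if and
only if $D$ contains no $\alpha$-bad loop. Now apply Lem.~\ref{lem:plan}. \qed
\end{proof}

\subsection{General Live Groups}\label{sec:hard}

The following is the reduction of~\cite{STSN} without its auxiliary vertices.

\begin{lemma}\label{lem:hard}
Reachability games augmented with live groups are $\NP$-hard.
\end{lemma}
\begin{proof}
Given a 3-SAT formula, take a Player~0 vertex for each clause. Player~1 owns a
vertex for each literal, a start vertex $s$, and the target $t$, which has a
self-loop. There are edges from $s$ to each clause, from each clause to its
literals, and from each literal to $s$ and to $t$. Each literal $y$, with
complement $\bar y$, has the live group $\{(y,t),(\bar y,s)\}$.

Consider a play that avoids $t$, and let $Y\ne\emptyset$ be the set of literals
it visits infinitely often. The group of $y$ says that $\bar y\in Y$ whenever
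$y\in Y$ or $\bar y\in Y$. So the assumption holds exactly when $Y$ is closed
under complement.

If the formula is satisfiable, Player~0 wins from $s$ by always choosing a true
literal. If it is not, every positional strategy chooses complementary literals
at some two clauses. Player~1 defeats it by alternating between these clauses
and avoiding $t$. Positional strategies suffice, because this is a loop game
with priority $2$ on $(t,t)$ and priority $1$ elsewhere. \qed
\end{proof}

\section{Combining the Assumptions}\label{sec:main}

\begin{proof}[of Theorem~\ref{thm:main}]
We first turn a reachability objective $\ev R$ into a parity objective with
$d=2$. Delete the edges leaving $R$ from the graph and from the assumption,
discarding live groups that become empty. Give each vertex of $R$ a self-loop
and priority $2$, and give all other vertices priority $1$. Player~0 wins every
play that visits $R$ in both games. The plays that avoid $R$ are the same in
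both games, and the assumption keeps its truth value on them. So the winning
regions agree.

Now let $\Phi$ be a parity objective. Define $p$ as in Lem.~\ref{lem:colive} and
$\B$ as in Lem.~\ref{lem:buchi}, and let $\HH$ consist of the live groups and
live edges. A play $\rho$ satisfies $\psi\wedge\neg\Phi$ if and only if
$\Inf(\rho)$ is bad. So the augmented game is the loop game
$\Gamma=(G,p,\B,\HH)$.

(i) Cor.~\ref{cor:req} removes $\HH$, and then Lem.~\ref{lem:blocks} removes
$\B$. Both steps take polynomial time and keep the priorities in $[0;d]$.
Lem.~\ref{lem:parity} gives the winning region in $\QP$, and in $\PTIME$ for
$d=2$.

To obtain a strategy, go through Player~0's vertices in $\Gamma^\req$. At each,
keep only one outgoing edge, chosen so that her winning region does not shrink.
Such an edge exists by Lem.~\ref{lem:rabin}, and each candidate is tested by one
call of the solver. This leaves a positional winning strategy
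$(\alpha,\sigma)$. By the proof of Cor.~\ref{cor:req}, $\sigma$ is winning in
$\Gamma$.

(ii) The game $\Gamma$ is a Rabin game of polynomial size, which gives
membership in $\NP$. Hardness is Lem.~\ref{lem:hard}, and the first paragraph
transfers it to parity objectives. \qed
\end{proof}

\begin{thebibliography}{18}

\bibitem{AFGLO} Anand, A., Fijalkow, N., Goubault-Larrecq, A., Leroux, J.,
Ohlmann, P.: New algorithms for combinations of objectives using separating
automata. In: GandALF. EPTCS, vol.~346, pp.~227--240 (2021)

\bibitem{BMMSS} Banerjee, T., Majumdar, R., Mallik, K., Schmuck, A.-K.,
Soudjani, S.: Fast symbolic algorithms for omega-regular games under strong
transition fairness. TheoretiCS \textbf{2} (2023)

\bibitem{BC} Boja\'nczyk, M., Czerwi\'nski, W.: An Automata Toolbox. Lecture
notes, University of Warsaw (2018)

\bibitem{Calude} Calude, C.S., Jain, S., Khoussainov, B., Li, W., Stephan, F.:
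Deciding parity games in quasipolynomial time. In: STOC (2017)

\bibitem{CdAH} Chatterjee, K., de Alfaro, L., Henzinger, T.A.: The complexity of
stochastic Rabin and Streett games. In: ICALP (2005)

\bibitem{CJH} Chatterjee, K., Jurdzi\'nski, M., Henzinger, T.A.: Simple
stochastic parity games. In: CSL (2003)

\bibitem{CP} Chatterjee, K., Piterman, N.: Combinations of qualitative winning
for stochastic parity games. arXiv:1804.03453 (2018)

\bibitem{Choueka} Choueka, Y.: Theories of automata on $\omega$-tapes: a
simplified approach. J. Comput. Syst. Sci. \textbf{8} (1974)

\bibitem{Comin} Comin, C.: Explicit strongly polynomial bounds for mean-payoff
and parity games. arXiv:2612.09645 (2026)

\bibitem{CDFJLP} Czerwi\'nski, W., Daviaud, L., Fijalkow, N., Jurdzi\'nski, M.,
Lazi\'c, R., Parys, P.: Universal trees grow inside separating automata:
quasi-polynomial lower bounds for parity games. In: SODA (2019)

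\bibitem{EJ} Emerson, E.A., Jutla, C.S.: The complexity of tree automata and
logics of programs. SIAM J. Comput. \textbf{29} (1999)

\bibitem{HPSS} Hausmann, D., Piterman, N., Sa\u{g}lam, I., Schmuck, A.-K.:
Doubly fair parity games. arXiv:2310.13612. Conference version: Fair
$\omega$-regular games. In: FoSSaCS (2024)

\bibitem{JL} Jurdzi\'nski, M., Lazi\'c, R.: Succinct progress measures for
solving parity games. In: LICS (2017)

\bibitem{Klarlund} Klarlund, N.: Progress measures, immediate determinacy, and a
subset construction for tree automata. Ann. Pure Appl. Log. \textbf{69} (1994)

\bibitem{NERSJ} Nayak, S.P., Egidio, L.N., Della Rossa, M., Schmuck, A.-K.,
Jungers, R.: Context-triggered abstraction-based control design.
arXiv:2305.03399 (2023)

\bibitem{Parys} Parys, P.: Parity games: Zielonka's algorithm in
quasi-polynomial time. In: MFCS (2019)

\bibitem{STSN} Schmuck, A.-K., Thejaswini, K.S., Sa\u{g}lam, I., Nayak, S.P.:
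Solving two-player games under progress assumptions. In: VMCAI (2024).
arXiv:2310.12767

\bibitem{Zielonka} Zielonka, W.: Infinite games on finitely coloured graphs with
applications to automata on infinite trees. Theor. Comput. Sci. \textbf{200}
(1998)

\end{thebibliography}

\appendix
\section{Quasi-polynomial Algorithm without a Parity Solver}\label{app}

The proof above is complete without this appendix. Here we show that
Lem.~\ref{lem:parity} and Lem.~\ref{lem:blocks} can together be replaced by a
direct argument, whose cost is linear in the number of persistent live groups.
It uses separating automata~\cite{BC,CDFJLP}, the halving recursion
of~\cite{JL}, and sequential products as in~\cite{AFGLO}.

\begin{proposition}
A loop game $(G,p,\{B_1,\dots,B_k\},\emptyset)$ with $k\ge1$ reduces to a safety
game with $O\bigl(k\,|E|\,(2d+4)^{\lfloor\log_2|V|\rfloor+1}\bigr)$ edges.
\end{proposition}

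Safety games are solved in linear time. The bound is quasi-polynomial, and it is
polynomial for $d=2$.

\begin{proof}
A \emph{monitor} is a deterministic finite automaton that reads edges and may
stop on one of them. The monitor $M;M'$ runs $M$ until it stops, runs $M'$ from
the next edge on, and stops when $M'$ does. Let $W$ be the $k$-state monitor
that waits for $B_1,\dots,B_k$ in turn and then stops. For $\ell\ge0$ and
$q\ge-1$, define $M_{\ell,q}$ as follows.
\begin{itemize}
\item If $\ell=0$ or $q=-1$, it has one state and stops on the first edge.
\item Otherwise, if $q$ is even, it runs $M_{\ell,q-1}$, except that it restarts
on priority $q$ and stops on any larger priority.
\item Otherwise it is $M_{\ell-1,q}\,;\,W\,;\,M_{\ell,q-1}\,;\,M_{\ell-1,q}$.
\end{itemize}
We prove three claims by induction along this definition. The base cases are
immediate.

\smallskip\noindent
(1) \emph{The number $s_{\ell,q}$ of states satisfies
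$s_{\ell,q}+k\le(k+1)(2q+4)^\ell$.}
For even $q$ we have $s_{\ell,q}=s_{\ell,q-1}$. For odd $q$ we have
$s_{\ell,q}+k=2(s_{\ell-1,q}+k)+s_{\ell,q-1}$, and
$2(2q+4)^{\ell-1}+(2q+2)^\ell\le(2q+4)^\ell$.

\smallskip\noindent
(2) \emph{$M_{\ell,q}$ stops on every play $\rho$ for which $\Inf(\rho)$ is
bad.}
Every suffix of $\rho$ has the same set $\Inf$. So for odd $q$ the four factors
stop one after another. For even $q$, either a priority above $q$ occurs, or $q$
occurs finitely often and $M_{\ell,q-1}$ stops after the last restart.

\smallskip\noindent
(3) \emph{If $D\subseteq E$ has no bad loop, has priorities at most $q$, and
touches fewer than $2^\ell$ vertices, then $M_{\ell,q}$ stops on no path in
$D$.}
For even $q$, apply induction to $D$ without its edges of priority $q$. For odd
$q$ and $D\neq\emptyset$, order the strongly connected components of $D$
topologically. Choose a component $K$ with fewer than $2^{\ell-1}$ vertices
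before it and fewer than $2^{\ell-1}$ after it. By induction, the first factor
can stop only once the path has reached or passed $K$. The edges inside $K$ do
not form a bad loop, so they miss some $B_j$ or all have priority below $q$.
Hence one of $W$ and $M_{\ell,q-1}$ cannot stop until the path has passed $K$.
The last factor therefore reads only edges after $K$, and by induction it never
stops.

\smallskip
Put $\ell=\lfloor\log_2|V|\rfloor+1$. Consider the safety game on the product of
$G$ with $M_{\ell,d}$, in which Player~0 must keep the monitor from stopping.
Its size is bounded by~(1). If she wins it from $v$, she wins the loop game from
$v$ by~(2). Conversely, if she wins the loop game from $v$, she does so
positionally by Lem.~\ref{lem:rabin}. The edges on the plays of that strategy
from $v$ contain no bad loop, so by~(3) the same strategy wins the safety game.
\qed
\end{proof}

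\end{document}
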